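# The Rate Loss of Finite-Letter Characterization for the Doubly-Dirty Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Philosof and Zamir showed that, under equal input constraints, the single-letter random binning region of the binary doubly-dirty multiple access channel (MAC) falls short of the capacity region. The same formula can be applied to blocks of $n$ letters, where the auxiliary variables may themselves contain linear codes. We show that this never closes the gap, and we quantify what remains. For the noiseless binary channel with uniform interference and weight constraints $0<q_1\le q_2<1/2$, the $n$-letter region is strictly smaller than the capacity region for every $n$. If $q_1=q_2$, the loss in sum rate is $\frac{\log n}{2n}+O(1/n)$. If $q_1<q_2$, the loss is exponentially small and is governed by the error probability of linear codes on a binary symmetric channel. Its exponent is the divergence $D(q_2\|q_1)$ when $q_2\le\sqrt{q_1}/(\sqrt{q_1}+\sqrt{1-q_1})$. For the Gaussian channel with equal powers, in the limit of strong interference followed by high SNR, the loss is again positive for every $n$ and equals $\frac{\log n}{2n}+O(1/n)$.

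**Keywords.** Multiple access channel with states, random binning, multi-letter regions, linear codes, lattice strategies, error exponents.

## I. Introduction

The binary doubly-dirty MAC has the output

$$Y=X_1\oplus X_2\oplus S_1\oplus S_2, \tag{1}$$

where the interferences $S_1,S_2$ are independent i.i.d. Bernoulli$(1/2)$ sequences. User $i$ sees $S_i$ in advance, and its input has normalized Hamming weight at most $q_i$. We assume $0<q_1\le q_2\le 1/2$. Logarithms are to base 2, $H_b$ is the binary entropy function, and $|x|$ is the weight of a binary vector $x$. Philosof and Zamir [1] proved that the capacity region is $R_1+R_2\le H_b(q_1)$, and achieved it with the cosets of one linear code.

The standard alternative is Gel'fand–Pinsker binning [2], which Jafar extended to two users [3]. We write his inner bound for blocks, so from now on $S_i,X_i,Y$ are vectors of length $n$. An *$n$-letter strategy* consists of a time-sharing variable $T$, independent of the states, and a conditional law $P(u_1,x_1|s_1,t)P(u_2,x_2|s_2,t)$ with $E|X_i|\le nq_i$. The alphabets of $T,U_1,U_2$ are arbitrary finite sets. The strategy achieves all nonnegative pairs with

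$$\begin{aligned}
nR_1&\le I(U_1;Y|U_2,T)-I(U_1;S_1|T),\\
nR_2&\le I(U_2;Y|U_1,T)-I(U_2;S_2|T),\\
n(R_1+R_2)&\le \Sigma\triangleq I(U_1,U_2;Y|T)-I(U_1;S_1|T)-I(U_2;S_2|T).
\end{aligned}\tag{2}$$

The main result of [1] evaluates (2) for $n=1$ and $q_1=q_2=q$. The sum rate is the concave envelope of $[2H_b(q)-1]^+$, which is below $H_b(q)$ for $0<q<1/2$. This is a channel coding counterpart of the Körner–Marton phenomenon [4].

Later work developed the structured side of the comparison. Philosof, Zamir, Erez and Khisti treated the Gaussian channel with lattices [5]. Padakandla and Pradhan gave a coset code region for general MACs with states, which recovers the capacity of (1) [6]. Heidari, Shirani and Pradhan proved a gap in a non-binary example [7]. Shirani and Pradhan found a different obstruction to single-letter random coding, namely its failure to preserve correlation [8]. To our knowledge, the existing proofs of a gap between (2) and structured codes all concern $n=1$.

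A gap at $n=1$ leaves open whether some fixed $n$ suffices. Independence of the two codebooks is no longer an evident obstacle, since the users may agree on a linear code inside each block. We answer this question as follows.

- For $q_2<1/2$, no finite $n$ gives the capacity region. For $n=1$ we also find the region for all $q_1,q_2$ (Theorem 1).
- For constraints bounded away from $0$ and $1/2$, we determine the loss per block up to an additive constant. For $q_1=q_2$ it is $\frac12\log n+O(1)$ bits (Theorem 2).
- For $q_1<q_2<1/2$ the loss is exponentially small. We bound it on both sides by error probabilities of linear codes, and find its exact exponent above the critical rate (Theorem 3 and Corollary 1).
- The Gaussian channel with equal powers, strong interference and high SNR also has a positive loss for every $n$, equal to $\frac12\log n+O(1)$ bits per block (Theorem 4).

These statements concern the random binning formula (2). They do not apply to formulas based on other code ensembles, such as that of [6].

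Our converses start, like [1, Lemma 1], by conditioning on the auxiliary variables. We then separate the two users and bound each by an optimization over a single quantization cell. The direct parts use the coset and lattice strategies of [1], [5], [9]. The estimate of the mean distance to a random linear code or lattice follows the Jensen argument of Ordentlich [10]; we include the proofs. The order $(\log n)/n$ is familiar from lattice quantization [11] and lossy source coding [12]. Our task is to show that no choice of auxiliary variables avoids it.

Section II proves the outer bound and the strict inclusion. Section III determines the size of the loss, and Section IV treats the Gaussian channel. The two longer converse proofs are in the appendices.

## II. The Finite-Letter Regions of the Binary Doubly-Dirty MAC

**Definition 1.** The region $\mathcal R_n$ is the closure of the union of (2) over all $n$-letter strategies. Its largest sum rate is $R_n^{sum}$, and its *loss per block* is

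$$\Gamma_n\triangleq n\big(H_b(q_1)-R_n^{sum}\big).$$

**Theorem 1.** *Let $0<q_1\le q_2\le1/2$.*

*(a) For every $n\ge1$,*

$$\Gamma_n\ge q_1^{\,n}\big(1-H_b(q_2)\big).$$

*In particular, if $q_2<1/2$, every $\mathcal R_n$ is strictly contained in the capacity region.*

*(b) With $\tau=\min\{1,\;q_1+q_2+\sqrt{q_1^2+q_2^2}\}$, the region $\mathcal R_1$ is the triangle*

$$R_1+R_2\le\tau\big[H_b(q_1/\tau)+H_b(q_2/\tau)-1\big].$$

For $q_1=q_2$, part (b) is Theorem 2 of [1]. For $q_2=1/2$ it gives the capacity region, so the condition in (a) is necessary.

We need three lemmas. The first two will also serve in the Gaussian case, so let $\mu$ be counting measure on $\mathbb Z_2^n$ or Lebesgue measure on $\mathbb R^n$, and let $h$ denote entropy relative to $\mu$. For $0<\lambda\le1$ and a positive, bounded, integrable function $w$, define

$$\Phi(\lambda,w)\triangleq\sup_{C:\,0<\mu(C)<\infty}\ \log\frac{\int_Cw\,d\mu}{\mu(C)^{1-\lambda}}.$$

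**Lemma 1.** *Let $S$ have a density supported on a set $\Omega$ of finite measure, and let $A$ be a discrete random vector, arbitrarily dependent on $S$. If the terms on the left are finite, then*

$$h(S)-\lambda H(A)+E\log w(A-S)\le\Phi(\lambda,w)+(1-\lambda)\log\mu(\Omega).$$

*Proof.* Let $f$ be the density of $S$ and $g$ the mass function of $A$. Put $g^*(s)=\max_a g(a)^\lambda w(a-s)$. The maximum exists because $g$ is summable and $w$ is bounded. By Jensen's inequality,

$$h(S)-\lambda H(A)+E\log w(A-S)\le E\log\frac{g^*(S)}{f(S)}\le\log\int_\Omega g^*\,d\mu. \tag{3}$$

Partition $\Omega$ into cells $C_a$ according to the maximizing $a$, breaking ties in a fixed order. The definition of $\Phi$ and Hölder's inequality give

$$\int_\Omega g^*\,d\mu=\sum_a g(a)^\lambda\int_{a-C_a}w\,d\mu\le2^{\Phi(\lambda,w)}\sum_a g(a)^\lambda\mu(C_a)^{1-\lambda}\le2^{\Phi(\lambda,w)}\mu(\Omega)^{1-\lambda}.\qquad\square$$

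**Lemma 2.** *Let $f$ be a positive bounded probability density, and let $M(f)=\sup_{t>0}t\,\mu\{f\ge t\}$. Then $\Phi(\lambda,f^\lambda)\le0$. For $\lambda<1$, also*

$$\Phi(\lambda,f^\lambda)\le\lambda\log M(f)-\log(1-\lambda).$$

*Proof.* The first bound is Hölder's inequality. For the second, if $\mu(C)=v$ then

$$\int_Cf^\lambda d\mu=\int_0^\infty\mu\big(C\cap\{f^\lambda>y\}\big)dy\le\int_0^\infty\min\{v,M(f)y^{-1/\lambda}\}\,dy=\frac{M(f)^\lambda v^{1-\lambda}}{1-\lambda}.\qquad\square$$

**Lemma 3.** *Let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$, and let $w_1,w_2$ be positive functions on $\mathbb Z_2^n$. Every $n$-letter strategy satisfies*

$$\Sigma\le\sum_{i=1}^2\big[\Phi(\lambda_i,w_i)-E\log w_i(X_i)\big].$$

*Proof.* Put $A_i=S_i\oplus X_i$ and $W=(T,U_1,U_2)$. Given $W$, the pairs $(S_1,A_1)$ and $(S_2,A_2)$ are independent, and the law of the $i$th pair depends only on $(T,U_i)$. Since $H(Y|T)\le n$ and $H(S_i|T)=n$,

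$$\Sigma\le H(S_1|W)+H(S_2|W)-H(A_1\oplus A_2|W)-n. \tag{4}$$

Conditional independence gives $H(A_1\oplus A_2|W)\ge H(A_i|W)$ for both $i$. Hence

$$\Sigma\le\sum_i\big[H(S_i|W)-\lambda_iH(A_i|W)-(1-\lambda_i)n\big].$$

Apply Lemma 1 for each value of $W$ and average. $\square$

We mostly use powers of $b_q(x)=q^{|x|}(1-q)^{n-|x|}$ as weights. The input constraints imply

$$-E\log b_{q_i}(X_i)\le nH_b(q_i). \tag{5}$$

*Proof of Theorem 1.* (a) Let $\epsilon=q_1^n/n$. In Lemma 3 take $\lambda_1=1-\epsilon$, $w_1=b_{q_1}$, $\lambda_2=\epsilon$ and $w_2=b_{q_2}^{\,\epsilon}$. Then

$$\Phi(\lambda_1,w_1)=\max_C\big[\log b_{q_1}(C)-\epsilon\log\mu(C)\big].$$

The whole space gives $-q_1^n$. A proper subset misses a point of probability at least $q_1^n$, so it gives at most $\log(1-q_1^n)\le-q_1^n$. Also $\Phi(\lambda_2,w_2)\le0$ by Lemma 2. Using (5),

$$\Sigma\le-q_1^n+nH_b(q_1)+q_1^nH_b(q_2).$$

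(b) Put $p_i=q_i/\tau$. Since $\tau\ge2q_2$, we have $0<p_i\le1/2$.

***The direct part:*** With probability $\tau$, let $X_i\sim$ Bernoulli$(p_i)$ be independent of the states and let $U_i=S_i\oplus X_i$, as in [1]. Otherwise let $X_i=U_i=0$. The bounds in (2) are $\tau H_b(p_1)$, $\tau H_b(p_2)$ and $\tau[H_b(p_1)+H_b(p_2)-1]$. The third implies the other two.

***The converse part:*** The quadratic $(t-q_1)(t-q_2)-t^2/2$ is negative at $t=q_2$, and its larger root is $q_1+q_2+\sqrt{q_1^2+q_2^2}$. It is therefore nonpositive at $t=\tau$, and zero there if $\tau<1$. Thus

$$\kappa\triangleq-\log[2(1-p_1)(1-p_2)]$$

satisfies $\kappa\ge0$ and $\kappa=\tau\kappa$. Take

$$w_i(0)=1,\qquad w_i(1)=\frac{p_i}{1-p_i},\qquad\lambda_i=\log[2(1-p_i)]+\frac\kappa2.$$

The $\lambda_i$ are positive and sum to one. Checking the three nonempty subsets of $\mathbb Z_2$ gives $\Phi(\lambda_i,w_i)=\kappa/2$. By Lemma 3,

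$$\Sigma\le\kappa+\sum_iq_i\log\frac{1-p_i}{p_i}=\tau\Big[\kappa+\sum_ip_i\log\frac{1-p_i}{p_i}\Big]=\tau\big[H_b(p_1)+H_b(p_2)-1\big].\qquad\square$$

## III. The Rate Loss of the $n$-Letter Characterization

The following theorem gives the loss per block up to a bounded number of bits.

**Theorem 2.** *Fix $0<\eta\le1/4$. Uniformly in $n\ge1$ and $\eta\le q_1\le q_2\le\frac12-\eta$,*

$$\Gamma_n=\left[\log\frac{\sqrt n}{1+n(q_2-q_1)}\right]^++O(1),$$

*where the constant depends only on $\eta$. In particular, for fixed $q_1=q_2=q\in(0,1/2)$,*

$$R_n^{sum}=H_b(q)-\frac{\log n}{2n}+O\Big(\frac1n\Big).$$

For a linear code $\Lambda\subseteq\mathbb Z_2^n$, choose a minimum weight leader in every coset. Let $\bar d(\Lambda)$ be the average weight of the leaders, which is the mean distance from a uniform vector to $\Lambda$. Let $B_j$ be the Hamming ball of radius $j$ about zero.

**Lemma 4.** *Let $\Lambda$ be a random linear code with $E\bar d(\Lambda)\le nq_2$, and let $V$ be an independent vector with $E|V|\le nq_1$. Then*

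$$nR_n^{sum}\ge H(V)-H(V\,|\,V\oplus\Lambda,\Lambda),$$

*where $V\oplus\Lambda$ denotes the coset of $V$.*

*Proof.* Take $T=\Lambda$. Independently of the states and of each other, let $X_1$ be the leader of $V\oplus\Lambda$ and let $X_2$ be a uniform leader. The input constraints hold. Let $U_i$ be the coset of $S_i\oplus X_i$.

Fix a code with $2^k$ cosets. The $U_i$ are independent and uniform, and given them $Y$ is uniform on the coset $U_1\oplus U_2$. So the three informations involving $Y$ in (2) equal $k$, while $I(U_i;S_i)=k-H(X_i)$ and $H(X_2)=k$. The three bounds are $H(X_1)$, $k$ and $H(X_1)$. Finally, $H(X_1)$ is the entropy of the coset of $V$. Average over $\Lambda$. $\square$

**Lemma 5** (cf. [10]). *Let $\Lambda$ be the kernel of a uniformly random binary $m\times n$ matrix. For $x\in B\subseteq\mathbb Z_2^n$,*

$$E\,\big|B\cap(x\oplus\Lambda)\big|\le1+2^{-m}|B|. \tag{6}$$

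*If $2^m\le\binom nr$ with $r\le n(\frac12-\eta)$, then $E\bar d(\Lambda)\le r+c_\eta$, where $c_\eta>0$ depends only on $\eta$.*

*Proof.* Each nonzero vector lies in $\Lambda$ with probability $2^{-m}$, which gives (6). There are at most $2^m$ cosets, and the number of them meeting $B_j$ is $\sum_{x\in B_j}|B_j\cap(x\oplus\Lambda)|^{-1}$. By (6) and Jensen's inequality, the expected fraction of cosets missing $B_j$ is at most $1/(1+2^{-m}|B_j|)$. Hence

$$E\bar d(\Lambda)\le r+\sum_{j=r}^{n-1}\frac{2^m}{|B_j|}.$$

Let $\rho=\frac{1+\eta}{1-\eta}$ and $r'=\lfloor n(1-\eta)/2\rfloor$. For $r\le j\le r'$ we have $|B_j|\ge\binom nj\ge\rho^{j-r}2^m$. For larger $j$ we use $|B_j|\ge|B_{r'}|$. The sum is at most $\frac\rho{\rho-1}+n\rho^{1-n\eta/2}$, which is bounded in $n$. $\square$

*Proof of Theorem 2.* Put $\nu=n(q_2-q_1)$. Since $0\le\Gamma_n\le n$, we may assume that $n$ is large in terms of $\eta$.

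***The converse part:*** For $q\in[\eta,\frac12-\eta]$ and $\theta=q/(1-q)$,

$$M(b_q)=\max_r|B_r|\,q^r(1-q)^{n-r}=\max_r\sum_{j\le r}\binom njq^j(1-q)^{n-j}\theta^{r-j}=O(n^{-1/2}).$$

Here we used that each binomial probability is $O(n^{-1/2})$ and that $\theta$ is bounded away from one. Lemmas 2 and 3 with $w_i=b_{q_i}^{\lambda_i}$, together with (5), give

$$\Sigma\le nH_b(q_1)+\lambda_2n\big[H_b(q_2)-H_b(q_1)\big]-\tfrac12\log n+\log\frac1{\lambda_1\lambda_2}+O(1).$$

Choose $\lambda_2=1/(2+\nu)$. The second term is at most $H_b'(\eta)$, and $1/(\lambda_1\lambda_2)\le4(1+\nu)$. Together with $\Gamma_n\ge0$, this proves the lower bound on $\Gamma_n$.

***The direct part:*** Use the ensemble of Lemma 5 with

$$r=\lfloor nq_2-c_\eta\rfloor,\qquad m=\Big\lfloor\log\binom nr\Big\rfloor. \tag{7}$$

Then $E\bar d(\Lambda)\le nq_2$. Put $k=\lfloor nq_1\rfloor$ and $\ell=\lfloor\min\{\nu,\sqrt n\}\rfloor$. Draw $J$ uniformly from $\{k-\ell,\dots,k+\ell\}$, and then $V$ uniformly among the vectors of weight $J$. Thus $E|V|=k\le nq_1$.

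In this range Stirling's formula gives $\log\binom nj=nH_b(j/n)-\frac12\log n+O(1)$. Taylor expansion about $k/n$ gives $E[nH_b(J/n)]=nH_b(k/n)+O(\ell^2/n)$. Therefore

$$H(V)=nH_b(q_1)-\tfrac12\log n+\log(2\ell+1)+O(1).$$

The vector $V$ lies in $B=B_{\lfloor nq_2\rfloor}$. The size of $B$ is within a constant factor of that of its outer shell, whose radius exceeds $r$ by $O(1)$. Hence $|B|=O(2^m)$, and (6) gives

$$H(V\,|\,V\oplus\Lambda,\Lambda)\le E\log|B\cap(V\oplus\Lambda)|\le\log(1+2^{-m}|B|)=O(1).$$

Since $2\ell+1\ge\frac12\min\{1+\nu,\sqrt n\}$, Lemma 4 completes the proof. $\square$

The construction suggests how to read the formula. The weight of an i.i.d. input spreads over about $\sqrt n$ values. The cell that user 2 can afford leaves room for only about $1+\nu$ of them, and the loss is the logarithm of the ratio.

For fixed $q_1<q_2$, Theorem 2 says only that $\Gamma_n$ is bounded. A finer description uses decoding errors. Let $P_e(\Lambda)$ be the probability that a vector with law $b_{q_1}$ is not a coset leader. This is the maximum likelihood error probability of $\Lambda$ on the binary symmetric channel BSC$(q_1)$. Define

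$$\pi_n(t)\triangleq\min\{P_e(\Lambda):\ \Lambda\subseteq\mathbb Z_2^n\text{ linear},\ \bar d(\Lambda)\le t\}.$$

**Theorem 3.** *For all $n\ge1$ and $0<q_1\le q_2\le1/2$,*

$$\frac{\pi_n(nq_2+1)}{100\,n^4}\ \le\ \Gamma_n\ \le\ H_b\big(\pi_n(nq_2)\big)+n\,\pi_n(nq_2).$$

A nonzero value of $\pi_n$ is at least $q_1^n$, so for fixed $q_1$ the right side is $O(n\,\pi_n(nq_2))$. Thus arbitrary auxiliary variables gain at most a polynomial factor over linear ones, if the latter are allowed one extra unit of weight per block.

*Proof.* ***The direct part*** is Lemma 4 with a minimizing code and $V\sim b_{q_1}$, combined with Fano's inequality. ***The converse part*** is in Appendix I. $\square$

Let $D(p\|q)$ be the binary divergence, and put

$$E_r\triangleq\min_{0\le p\le1/2}\Big\{D(p\|q_1)+\big[H_b(q_2)-H_b(p)\big]^+\Big\}.$$

The numbers $E_r$ and $D(q_2\|q_1)$ are the random coding and sphere packing exponents of BSC$(q_1)$ at rate $1-H_b(q_2)$ [13].

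**Corollary 1.** *For fixed $0<q_1<q_2<1/2$,*

$$0<E_r\le\liminf_{n\to\infty}\frac{-\log\Gamma_n}n\le\limsup_{n\to\infty}\frac{-\log\Gamma_n}n\le D(q_2\|q_1).$$

*If $q_2\le q_{cr}\triangleq\sqrt{q_1}/(\sqrt{q_1}+\sqrt{1-q_1})$, then $\Gamma_n=2^{-nD(q_2\|q_1)+o(n)}$.*

*Proof.* The ensemble (7) has $m=nH_b(q_2)-o(n)$. For $V\sim b_{q_1}$, the union bound gives

$$\bar P\triangleq EP_e(\Lambda)\le\sum_jP(|V|=j)\min\{1,2^{-m}|B_j|\}\le2^{-nE_r+o(n)}.$$

By Lemma 4 and Fano's inequality, $\Gamma_n\le H_b(\bar P)+n\bar P$. The two terms defining $E_r$ never vanish together, so $E_r>0$.

Conversely, if $\bar d(\Lambda)\le nq_2+1$ and $n$ is large, subadditivity of entropy shows that there are at most $2^{nH_b(q_2+1/n)}$ leaders. Fix $q'\in(q_2,1/2)$. For large $n$, at least half the vectors of weight $\lceil nq'\rceil$ are not leaders. Hence $\pi_n(nq_2+1)\ge2^{-nD(q'\|q_1)-o(n)}$. Apply Theorem 3 and let $q'\downarrow q_2$.

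Finally, $D(p\|q_1)-H_b(p)$ decreases on $[0,q_{cr}]$, and $D(p\|q_1)$ increases for $p\ge q_1$. If $q_2\le q_{cr}$, the minimum defining $E_r$ is therefore attained at $p=q_2$. $\square$

## IV. The Gaussian Doubly-Dirty MAC

We turn to the channel

$$Y=X_1+X_2+S_1+S_2+Z$$

in $\mathbb R^n$, with independent $S_i\sim\mathcal N(0,Q_iI)$ and noise $Z\sim\mathcal N(0,NI)$ independent of everything else. The powers are equal and normalized so that $E\|X_i\|^2\le n$. When $Q_1,Q_2\to\infty$, the sum capacity is $\frac12\log(1/N)+o(1)$ as $N\to0$ [5].

Define $R_n^{sum}$ by (2) as before. The $U_i$ may now take values in any standard Borel spaces, with $I(U_i;S_i|T)<\infty$. Put

$$\underline\Gamma_n\triangleq\liminf_{N\to0}\ \liminf_{Q_1,Q_2\to\infty}\Big[\frac n2\log\frac1N-nR_n^{sum}\Big],$$

and define $\overline\Gamma_n$ with upper limits. No relation between $Q_1$ and $Q_2$ is imposed. Philosof and Zamir [1] conjectured a particular value of the loss for $n=1$. We do not study that value; our concern is the dependence on $n$.

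**Theorem 4.** *For equal powers, $\underline\Gamma_n>0$ for every $n\ge1$. Moreover,*

$$\tfrac12\log(\pi n)-2\ \le\ \underline\Gamma_n\ \le\ \overline\Gamma_n\ \le\ \tfrac12\log(\pi n)+O(1/n),$$

*where the first bound holds for every $n$ and the last as $n\to\infty$.*

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$, and let $B_r$ now be the Euclidean ball. The supremum defining $M(\varphi)$ corresponds to radius $\sqrt n$, so

$$M(\varphi)=(2\pi e)^{-n/2}\mu(B_{\sqrt n})=\frac{(n/2e)^{n/2}}{(n/2)!}.$$

Stirling's formula gives

$$0\le-\log M(\varphi)-\tfrac12\log(\pi n)=O(1/n). \tag{8}$$

***The direct part:*** Let $\Lambda$ be a lattice of covolume $v$. As in [5], let the $X_i$ be independent and uniform on its Voronoi cell, and let $U_i=(S_i+X_i)\bmod\Lambda$. Then $U_i$ is uniform and independent of $S_i$, and $Y\equiv U_1+U_2+Z\pmod\Lambda$. Each bound in (2) is at least $\log v-h(Z)$. If the power constraint holds, it follows that

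$$\overline\Gamma_n\le\tfrac n2\log(2\pi e)-\log v. \tag{9}$$

We choose $\Lambda$ as in [10]. Let $n\ge3$ and $v=\mu(B_{r_0})$. By Siegel's mean value theorem [14], there is a random lattice of covolume $v$ whose expected number of nonzero points in any Borel set $C$ is $\mu(C)/v$. For $X$ uniform on its Voronoi cell,

$$P(\|X\|\le r\mid\Lambda)=\frac1v\int_{B_r}\frac{dx}{|B_r\cap(x+\Lambda)|}.$$

The denominator has mean $1+(r/r_0)^n$. By Jensen's inequality, $P(\|X\|>r)\le1/(1+(r/r_0)^n)$. Therefore

$$E\|X\|^2\le r_0^2\int_0^\infty\frac{dt}{1+t^{n/2}}=r_0^2s_n,\qquad s_n\triangleq\frac{2\pi/n}{\sin(2\pi/n)}=1+O(n^{-2}).$$

With $r_0^2=n/s_n$, some lattice meets the power constraint. For this lattice, (9) reads $\overline\Gamma_n\le-\log M(\varphi)+\frac n2\log s_n$. Now apply (8).

***The converse part*** is in Appendix II. $\square$

## V. Summary

For the binary doubly-dirty MAC with $0<q_1\le q_2<1/2$, the loss found in [1] persists in every finite-letter version of random binning. With equal constraints it is $\frac{\log n}{2n}+O(1/n)$ per channel use. With fixed unequal constraints it is exponentially small, and it is controlled by the error probability of linear codes that are also adequate quantizers. We obtained the exact exponent for $q_2\le q_{cr}$. For larger $q_2$, Theorem 3 reduces the question to one about linear codes, which we have not solved. The equal-power Gaussian channel, under strong interference and at high SNR, obeys the same $\frac{\log n}{2n}$ law.

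## Appendix I. Proof of the Converse Part of Theorem 3

We extract a linear code from an arbitrary strategy. The code is spanned by translations that nearly preserve a distribution, a familiar device in additive combinatorics [15].

Fix $\Gamma>\Gamma_n$ and a strategy with $\Sigma\ge nH_b(q_1)-\Gamma$. Put $\epsilon=2n\Gamma>0$. It suffices to prove

$$\pi_n(nq_2+1)\le50n^3\epsilon. \tag{10}$$

We may assume $\epsilon\le1/(16n^2)$, since otherwise the right side exceeds one.

*Step 1: fixing the auxiliary variables.* Use $W$ and $A_i$ from Lemma 3. Under the conditional law given $W=\omega$, define

$$\begin{aligned}
\alpha(\omega)&=H(A_1)-H(S_1)-E\log b_{q_1}(X_1),\\
\beta(\omega)&=H(A_1\oplus A_2)-H(A_1),\\
\gamma(\omega)&=n-H(S_2).
\end{aligned}$$

Clearly $\beta,\gamma\ge0$. Let $e^*(\omega)$ be the error probability of maximum a posteriori (MAP) decoding on BSC$(q_1)$ when the input has the conditional law of $A_1$. Inequality (3), with $\lambda=1$ and $w=b_{q_1}$, gives

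$$\alpha\ge-\log(1-e^*)\ge e^*\ge0. \tag{11}$$

By (4) and (5), the average of $\alpha+\beta+\gamma$ over $W$ is at most $nH_b(q_1)-\Sigma\le\Gamma$. So some $\omega$ satisfies

$$E\big[|X_2|\,\big|\,W=\omega\big]+\frac{\alpha+\beta+\gamma}{2\Gamma}\le nq_2+\frac12.$$

Condition on this value from now on. Then

$$E|X_2|\le nq_2+\tfrac12,\qquad\alpha,\beta,\gamma\le(n+1)\Gamma\le\epsilon.$$

*Step 2: the code.* Let $\psi=\sqrt{P_{A_1}}$ and $\psi_a(x)=\psi(x\oplus a)$, with the Euclidean norm on functions. Divergence dominates squared Hellinger distance, so

$$\sum_aP_{A_2}(a)\big\|\psi_a-\sqrt{P_Y}\big\|^2\le\sum_aP_{A_2}(a)D(P_{A_1\oplus a}\|P_Y)=\beta\le\epsilon.$$

Let $\mathcal G=\{a:\|\psi_a-\sqrt{P_Y}\|^2\le4n\epsilon\}$. By Markov's inequality, $P(A_2\notin\mathcal G)\le1/(4n)$. Choose $a_0\in\mathcal G$, and let $\Lambda$ be the span of $a_0\oplus\mathcal G$.

*Step 3: its mean distance.* The distance from $S_2$ to the coset $a_0\oplus\Lambda$ is at most $|X_2|$ when $A_2\in\mathcal G$, and is never more than $n$. By Pinsker's inequality and $\gamma\le\epsilon$, the law of $S_2$ is within total variation $\sqrt\epsilon$ of the uniform law. Hence

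$$\bar d(\Lambda)\le E|X_2|+\tfrac14+n\sqrt\epsilon\le nq_2+1.$$

*Step 4: its error probability.* For $a\in\mathcal G$ we have $\|\psi_{a\oplus a_0}-\psi\|=\|\psi_a-\psi_{a_0}\|\le4\sqrt{n\epsilon}$. Every $t\in\Lambda$ is a sum of at most $n$ vectors of the form $a\oplus a_0$. Translations preserve the norm, so $\|\psi_t-\psi\|\le4n\sqrt{n\epsilon}$.

Let $\bar\psi$ be the average of $\psi_t$ over $t\in\Lambda$. It is the orthogonal projection of $\psi$ onto the functions constant on cosets. Consequently

$$\delta\triangleq\|\psi-\bar\psi\|^2\le16n^3\epsilon,\qquad\|\bar\psi\|^2=1-\delta.$$

Let $e_a\in[0,1]$ be the error probability of the MAP decoder of Step 1 when the input is $a$. On each coset of $\Lambda$ the average of $e_a$ is at least $P_e(\Lambda)$, because maximum likelihood decoding is optimal for a uniform input on that coset. Using (11),

$$(1-\delta)P_e(\Lambda)\le\sum_a\bar\psi(a)^2e_a\le2\sum_a\psi(a)^2e_a+2\delta=2e^*+2\delta\le2\epsilon+2\delta.$$

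Since $P_e(\Lambda)\le1$, we get $P_e(\Lambda)\le2\epsilon+3\delta\le50n^3\epsilon$. This proves (10). Letting $\Gamma\downarrow\Gamma_n$ completes the proof. $\square$

## Appendix II. Proof of the Converse Part of Theorem 4

Fix $n$ and put $\ell_n=-2\Phi(\frac12,\sqrt\varphi)$. By Lemma 2 and (8), $\ell_n\ge\frac12\log(\pi n)-2$.

Also $\ell_n>0$. Indeed, a centered ball maximizes $\int_C\sqrt\varphi$ among sets of given volume, so

$$2^{-\ell_n}=\sup_{r>0}\frac{\big(\int_{B_r}\sqrt\varphi\,d\mu\big)^2}{\mu(B_r)}.$$

The ratio is continuous in $r$ and tends to zero at both ends. By Cauchy–Schwarz it is at most $\int_{B_r}\varphi\,d\mu<1$. Its maximum is therefore less than one.

It remains to prove $\underline\Gamma_n\ge\ell_n$. Lemma 1 needs states confined to sets of finite volume, so we reveal to the receiver a cube containing each state. One user's cube will be much larger than the other's, and we will average over scales.

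Let $N\le1$, fix a strategy, and put $A_i=S_i+X_i$. Fix $\eta\in(0,1)$ and an integer $m\ge2$. For $k=0,\dots,m$, let $\sigma_k=\eta^{-k}$ and $L_{i,k}=\lfloor S_i/\sigma_k\rfloor$, taken coordinatewise. Define

$$\begin{aligned}
J_{i,k}&=n\log\sigma_k-h(S_i|T,U_i,L_{i,k}),\\
F_{i,k}&=n\log\sigma_k-h(A_i+Z|T,U_i,L_{i,k}).
\end{aligned}$$

These are finite because $I(U_i;S_i|T)$ and the second moments are finite. Moreover $J_{i,k}\ge0$, since $L_{i,k}$ confines $S_i$ to a cube of side $\sigma_k$.

**Lemma 6.** *For $1\le k\le m$,*

$$\Sigma\le F_{1,k}-J_{1,k}-J_{2,k-1}+\zeta,\qquad\zeta\triangleq9n\sqrt\eta+n\sum_i\log\Big(1+\frac{\sigma_m}{\sqrt{Q_i}}\Big).$$

*The same holds with the users exchanged.*

*Proof.* Write $L_1=L_{1,k}$, $L_2=L_{2,k-1}$ and $L=(L_1,L_2)$. The users are independent given $T$, so

$$I(U_1,U_2;Y|T)\le\sum_iI(U_i;L_i|T)+I(U_1,U_2;Y|L,T).$$

As $L_i$ is a function of $S_i$, the chain rule gives

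$$\Sigma\le h(Y|L,T)-h(Y|U_1,U_2,L,T)-\sum_i\big[h(S_i|L_i)-h(S_i|T,U_i,L_i)\big]. \tag{12}$$

We bound three terms of (12).

First, conditioning also on $A_2$ shows that $h(Y|U_1,U_2,L,T)\ge h(A_1+Z|T,U_1,L_1)$.

Second, let $Y'=Y-\sigma_kL_1-\sigma_{k-1}L_2$. The distance of its $j$th coordinate from $[0,\sigma_k]$ is at most $\sigma_{k-1}+|X_{1j}|+|X_{2j}|+|Z_j|$. The expectations of these distances sum to at most $n(\sigma_{k-1}+3)\le4n\eta\sigma_k$. Bound the entropy of each coordinate by its cross entropy with the density

$$\frac{e^{-\operatorname{dist}(y,[0,\sigma_k])/b}}{\sigma_k+2b},\qquad b=\sqrt\eta\,\sigma_k.$$

This yields

$$h(Y|L,T)\le h(Y')\le n\log(\sigma_k+2b)+4n\sqrt\eta\log e\le n\log\sigma_k+9n\sqrt\eta.$$

Third, let $\sigma$ be the side of the cube indexed by $L_i$, and let $S_i'$ be a uniform point of that cube. Each coordinate of $S_i'$ is within $\sigma$ of the corresponding coordinate of $S_i$. Thus

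$$H(L_i)+n\log\sigma=h(S_i')\le\tfrac n2\log\big[2\pi e(\sqrt{Q_i}+\sigma)^2\big].$$

It follows that $h(S_i|L_i)=h(S_i)-H(L_i)\ge n\log\sigma-n\log(1+\sigma/\sqrt{Q_i})$.

Substituting the three bounds in (12) proves the lemma. $\square$

**Lemma 7.** *There is a quantity $R^*=\frac n2\log\frac1N+o(1)$ as $N\to0$, depending only on $n$ and $N$, such that for all $i,k$,*

$$F_{i,k}-J_{i,k}\le R^*,\qquad F_{i,k}-2J_{i,k}\le R^*-\ell_n.$$

*Proof.* Drop the indices and write $W'=(T,U_i,L_{i,k})$. Let $\delta=N^{1/4}$, and let $\xi$ be uniform on $[0,\delta)^n$, independently of everything else. Round $A$ and $A+Z$ to their nearest points $\hat A$ and $\tilde A$ in $\xi+\delta\mathbb Z^n$.

The error $\hat A-A$ is uniform on a centered cube and independent of $(A,S)$. Hence $E\|\hat A-S\|^2\le n(1+\delta^2/12)$, and

$$-E\log\varphi(\hat A-S)\le\tfrac n2\log(2\pi e)+\tfrac{n\delta^2}{24}\log e. \tag{13}$$

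The vector $\Delta=(\tilde A-\hat A)/\delta$ has integer coordinates. Averaging over $\xi$ gives $E|\Delta_j|=E|Z_j|/\delta\le N^{1/4}$. An integer variable with mean absolute value at most $t$ has entropy at most $(1+t)\log(1+t)-t\log t+t$, by the geometric bound for its magnitude and one bit for its sign when it is nonzero. Thus $H(\Delta)\to0$ as $N\to0$, uniformly over strategies, $Q_1,Q_2$ and scales. Also,

$$\begin{aligned}
h(A+Z|W')-h(Z)&=I(A;A+Z|W',\xi)\\
&\ge I(\hat A;A+Z|W',\xi)\ \ge\ H(\hat A|W',\xi)-H(\Delta).
\end{aligned}\tag{14}$$

Given $(W',\xi)$, the vector $\hat A$ is discrete and $S$ lies in a cube of volume $\sigma^n$. Apply Lemma 1 conditionally with $w=\varphi^\lambda$, average, and use (14):

$$\begin{aligned}
\lambda F-J&=h(S|W')-\lambda h(A+Z|W')-(1-\lambda)n\log\sigma\\
&\le\Phi(\lambda,\varphi^\lambda)+\lambda\big[-E\log\varphi(\hat A-S)-h(Z)+H(\Delta)\big].
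\end{aligned}$$

By (13) and $h(Z)=\frac n2\log(2\pi eN)$, the bracket is at most a quantity $R^*$ of the stated form. Take $\lambda=1$ and $\lambda=1/2$. $\square$

*Completion of the converse.* Sum Lemma 6 over $k=1,\dots,m$ and over both orders of the users. Regrouping, and then using Lemma 7 and $J_{i,0}\ge0$, we obtain

$$\begin{aligned}
2m(\Sigma-\zeta)&\le\sum_{i=1}^2\Big[\sum_{k=1}^{m-1}(F_{i,k}-2J_{i,k})+(F_{i,m}-J_{i,m})-J_{i,0}\Big]\\
&\le2mR^*-2(m-1)\ell_n.
\end{aligned}$$

This bound does not depend on the strategy, so

$$nR_n^{sum}\le R^*-\Big(1-\frac1m\Big)\ell_n+\zeta.$$

Let $Q_1,Q_2\to\infty$, then $\eta\to0$ and $m\to\infty$, and finally $N\to0$. This gives $\underline\Gamma_n\ge\ell_n$. $\square$
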